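\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Sharp iteration bounds for the interior point SQP-type method\\ for log-determinant semi-infinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the number of iterations of the interior point SQP-type method of Okuno and Fukushima depends on the weight $\mu$ of the log-determinant term. For linear problems, $O(1/\mu)$ iterations suffice with either the Nesterov--Todd (NT) or the HRVW/KSH/M scaling. Our main result is that this order is exact. We construct a problem with four variables and a $3\times3$ matrix, independent of $\mu$, on which both scalings need $\Omega(1/\mu)$ iterations when started from the exact KKT point for $\mu=1$. For the NT scaling, the cause is an oscillation of period two. The same oscillation makes the primal-dual affine-scaling algorithm with the NT direction converge to a non-optimal point of a semi-definite program, for every fixed step fraction. This is the direction for which the counterexample of Muramatsu and Vanderbei does not work.
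\end{abstract}

\section{Introduction}
This paper is concerned with the linear log-determinant semi-infinite program (SIPLOG)
\begin{equation}\label{P}
\begin{array}{ll}
\mbox{Minimize} & c^{\top}x-\mu\log\det F(x)\\[2pt]
\mbox{subject to} & g(x,\tau)\le0\ \ (\tau\in T),\quad F(x)\in S^m_{++}.
\end{array}
\end{equation}
Here $\mu>0$, $T$ is a compact metric space, $g$ is continuous and is affine in $x\in\R^n$, and $F(x)=F_0+\sum_{i=1}^nx_iF_i$ with symmetric matrices $F_i$. Its limit at $\mu=0$ is
\begin{equation}\label{P0}
f_*:=\min\{c^{\top}x\mid g(x,\tau)\le0\ (\tau\in T),\ F(x)\in S^m_+\}.
\end{equation}

Okuno and Fukushima \cite{OF} proposed an interior point SQP-type method for the SIPLOG and proved its weak* convergence. The method keeps $\mu$ fixed. It obtains a primal-dual direction from a semi-infinite quadratic program, using the NT or the HRVW/KSH/M (HKM) scaling. It then tries a fixed fraction of the step to the boundary and backtracks on the merit function of Yamashita, Yabe and Harada \cite{YYH}. It is also the inner solver of the path-following method in \cite{OF2}.

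In the experiments of \cite{OF}, a small $\mu$ costs little on linear problems. For $m=10$, lowering $\mu$ from $1$ to $10^{-5}$ raises the average number of iterations from $10.2$ to $18.3$ with NT, and from $9.6$ to $33.2$ with HKM. This suggests a question: on a fixed problem, does the number of iterations grow only like $\log(1/\mu)$, at least with the NT scaling?

Upper bounds for a fixed barrier parameter are known for related methods. For damped Newton methods, they follow from a constant decrease of a barrier function in each step; see \cite{NN} for primal methods and \cite{JRTV,NT} for feasible primal-dual methods. For nonconvex problems, they were obtained for a trust-region method \cite{HY} and for a method using scaled gradient and negative curvature steps \cite{AOT}. None of these results shows that the method of \cite{OF} can really be slow.

The closest negative results concern the case $\mu=0$, where the method becomes the primal-dual affine-scaling algorithm. After Muramatsu's counterexample for the primal algorithm \cite{M}, Muramatsu and Vanderbei \cite{MV} gave a semi-definite program (SDP) on which the primal-dual algorithm fails with the HKM, MT and AHO directions. They also proved that the NT direction always succeeds on their example. With sufficiently short steps, the NT version is known to be polynomial \cite{KRT}. We know of no earlier example on which it fails with a fixed step fraction.

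We answer the question negatively and determine the exact order. The method needs $O(1/\mu)$ iterations (Theorem~\ref{thm:upper}), and there is a single problem on which both scalings need $\Omega(1/\mu)$ iterations from a perfectly centered start (Theorem~\ref{thm:lower}). On the way, we show that NT affine scaling fails on an explicit SDP in two variables (Theorem~\ref{thm:affine}). The upper bound adapts the classical argument of \cite{JRTV,NT}. The HKM lower bound is a quantitative form of the jamming against a curved boundary found in \cite{M,MV}. The NT results need a different mechanism, in which the primal and the dual matrix block the step in turn.

Section~\ref{sec:2} recalls the KKT conditions and the method. Sections~\ref{sec:3} and~\ref{sec:4} prove the upper and lower bounds, and Section~\ref{sec:5} closes with some remarks.

\subsection*{Notations}
We write $S^m$, $S^m_+$ and $S^m_{++}$ for the symmetric, positive semi-definite and positive definite matrices of order $m$. We set $X\bullet Y:={\rm Tr}(XY)$ and $\|X\|:=\sqrt{X\bullet X}$. The adjugate of $Z\in S^2$ is $\adj Z$, and $E:=\diag(1,0)$. For $e>-1$, let $\omega(e):=e-\log(1+e)$. Then $\omega\ge0$, and $\omega(e)\le e^2$ for $e\ge-1/2$.

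\section{KKT conditions and the algorithm}\label{sec:2}
Let $\Omega:=\{x\mid g(x,\tau)\le0\ (\tau\in T)\}$. Linear equality constraints are supposed to have been eliminated. We work under the following assumption.
\begin{description}
\item[Assumption A:] The matrices $F_1,\dots,F_n$ are linearly independent, \eqref{P} has a Slater point, and the optimal set of \eqref{P0} is nonempty and compact.
\end{description}
We call $(x,V)$ an \emph{interior pair} if $x\in\Omega$ and $F(x),V\in S^m_{++}$. After elimination of the multiplier measure, the KKT conditions of \cite{OF} for an interior pair read $F(x)V=\mu I$ and
\begin{equation}\label{VI}
c^{\top}(x'-x)\ge V\bullet(F(x')-F(x))\qquad(x'\in\Omega).
\end{equation}
An interior pair is an \emph{approximate KKT pair for $\mu$} if it satisfies \eqref{VI} and the eigenvalues of $F(x)V$ lie in $[\mu/8,5\mu]$. For such a pair, $c^{\top}x-f_*\le F(x)\bullet V\le5m\mu$.

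Given an interior pair, put $X:=F(x)$ and $\Delta X:=\sum_i\Delta x_iF_i$. The two scalings correspond to the operators
\[
\cH(D):=W^{-1}DW^{-1}\ \ \mbox{(NT)},\qquad \cH(D):=\tfrac12(X^{-1}DV+VDX^{-1})\ \ \mbox{(HKM)},
\]
where $W\in S^m_{++}$ solves $WVW=X$. The direction $\Delta x$ is the unique solution of
\begin{equation}\label{QP}
\mbox{Minimize}\quad c^{\top}\Delta x-\mu X^{-1}\bullet\Delta X+\tfrac12\Delta X\bullet\cH(\Delta X)\quad\mbox{subject to}\quad x+\Delta x\in\Omega,
\end{equation}
and $\Delta V:=\mu X^{-1}-V-\cH(\Delta X)$. A hat denotes the result of a full step, as in $\hat x:=x+\Delta x$ and $\hat V:=V+\Delta V$. The optimality condition of \eqref{QP} says that $(\hat x,\hat V)$ satisfies \eqref{VI}.

We call the eigenvalues $e_1,\dots,e_{2m}$ of $X^{-1}\Delta X$ and $V^{-1}\Delta V$ the \emph{rates}. Let $v_1^2,\dots,v_m^2$ be the eigenvalues of $XV$, with $v_i>0$, and let $R:=\diag(\mu/v_i-v_i)$. For a parameter $\nu>0$, define
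\begin{gather*}
\psi(x,V):=X\bullet V-\mu\log\det(XV),\qquad
\Phi(x,V):=c^{\top}x-\mu\log\det X+\nu\psi(x,V),\\
\Delta\Phi:=\Delta X\bullet\cH(\Delta X)+\nu\|R\|^2.
\end{gather*}
Since $(\mu/v_i-v_i)^2\ge v_i^2-2\mu$, we have
\begin{equation}\label{dphi}
\Delta\Phi\ge\nu(X\bullet V-2m\mu).
\end{equation}

\begin{center}\underline{Algorithm 1}\end{center}
\begin{description}
\item[Step 0:] Choose $\sigma,\beta\in(0,1)$, $\alpha\in(0,\frac12]$, $\nu>0$ and $\lambda_*\in(0,1/(48\bar\nu^2)]$, where $\bar\nu:=\max(1,1/\nu)$. Choose an interior pair $(x^0,V_0)$ and set $r:=0$.
\item[Step 1:] Compute $(\Delta x,\Delta V)$ at $(x,V)=(x^r,V_r)$. If $\Delta\Phi\le\lambda_*\mu$, output $(\hat x,\hat V)$ and stop.
\item[Step 2:] Put $\bar s:=\sigma/\max(\sigma,-e_1,\dots,-e_{2m})$. Let $s_r$ be the largest $s\in\{\bar s,\bar s\beta,\bar s\beta^2,\dots\}$ with $\Phi(x+s\Delta x,V+s\Delta V)\le\Phi(x,V)-\alpha s\Delta\Phi$.
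\item[Step 3:] Set $(x^{r+1},V_{r+1}):=(x+s_r\Delta x,V+s_r\Delta V)$, increase $r$ by one, and go to Step 1.
\end{description}

This is Algorithm~1 of \cite{OF} with the coefficient matrix used in its experiments, a feasible start, exactly solved subproblems, and a finite stopping test. The penalty term of the original merit function then vanishes. The original line search has an additional nonnegative slack on its right-hand side. Our lower-bound proofs use only that $\bar s$ is taken whenever it passes the test in Step~2, so they hold with that slack as well.

\section{Upper bound on the number of iterations}\label{sec:3}
The algorithm is invariant under $(F,V)\mapsto(PFP^{\top},P^{-\top}VP^{-1})$ for nonsingular $P$. To study one iteration, we may thus assume $X=V=\diag(v_i)$. Then
\begin{equation}\label{frame}
\cH(D)_{ij}=k_{ij}D_{ij},\qquad\Delta V=R-\cH(\Delta X),
\end{equation}
with $k_{ij}=1$ for NT and $k_{ij}=(v_i/v_j+v_j/v_i)/2$ for HKM. In both cases $k_{ii}=1$ and $1\le k_{ij}\le v_iv_j/v_{\min}^2$.

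\begin{Lem}\label{lem:merit}
Let $\mu\ge0$ and $0<s\le\bar s$. Then $s$ passes the test in Step~2 if
\begin{equation}\label{accept}
(1+\nu)\mu\sum_{i=1}^{2m}\omega(se_i)\le\tfrac14s\Delta\Phi.
\end{equation}
\end{Lem}
\begin{proof}
Condition \eqref{VI} for $(\hat x,\hat V)$, with $x'=x$, gives
$c^{\top}\Delta x-\mu X^{-1}\bullet\Delta X\le-\Delta X\bullet\cH(\Delta X)$.
By \eqref{frame}, $\Delta X_{ii}+\Delta V_{ii}=R_{ii}$, so the directional derivative of $\psi$ is $-\|R\|^2$. Also, $\Delta X\bullet\Delta V\le\|R\|\|\Delta X\|-\|\Delta X\|^2\le\|R\|^2/4$. Hence the change in $\Phi$ is at most
\[
-s\Delta\Phi+\nu s^2\Delta X\bullet\Delta V+(1+\nu)\mu\sum_i\omega(se_i)
\le-\tfrac34s\Delta\Phi+(1+\nu)\mu\sum_i\omega(se_i).
\]
The claim follows from $\alpha\le1/2$.
\end{proof}

\begin{Lem}\label{lem:rates}
Let $\mu>0$ and $\lambda:=\Delta\Phi/\mu$. Then $\sum_ie_i^2\le6\bar\nu^2\lambda(1+\lambda)$.
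\end{Lem}
\begin{proof}
By \eqref{frame},
\[
\sum_ie_i^2=\sum_{i,j}\frac{\Delta X_{ij}^2+\Delta V_{ij}^2}{v_iv_j}
\le\frac{3\left(\Delta X\bullet\cH(\Delta X)+\|R\|^2\right)}{v_{\min}^2}\le\frac{3\bar\nu\mu\lambda}{v_{\min}^2}.
\]
It remains to note that $\mu^2/v_{\min}^2\le\|R\|^2+2\mu\le(\bar\nu\lambda+2)\mu$.
\end{proof}

\begin{Prop}\label{prop:decrease}
Let $\mu>0$ and $C_0:=24(1+\nu)\bar\nu^2/(\alpha\beta\sigma)$. Each iteration decreases $\Phi$ by at least $\mu\lambda/(C_0(1+\lambda))$. The output is an approximate KKT pair for $\mu$.
\end{Prop}
\begin{proof}
Let $0<s\le s_*:=\sigma/(24(1+\nu)\bar\nu^2(1+\lambda))$. Lemma~\ref{lem:rates} gives $s|e_i|\le\sigma/2$, so $s\le\bar s$. Together with $\omega(se_i)\le s^2e_i^2$, it also gives \eqref{accept}. Thus $s_r\ge\beta s_*$, which proves the first claim.

If $\lambda\le\lambda_*$, then $|e_i|\le1/2$ and $\|R\|^2\le\mu/2$. Hence $\frac12X\preceq\hat X\preceq\frac32X$, $\frac12V\preceq\hat V\preceq\frac32V$ and $v_i^2\in[\mu/2,2\mu]$. The eigenvalues of $\hat X\hat V$ therefore lie in $[\mu/8,9\mu/2]$.
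\end{proof}

\begin{Thm}\label{thm:upper}
Let $\mu>0$, and let $\Phi_*$ be the infimum of $\Phi$ over interior pairs. For either scaling, the following hold.
\begin{enumerate}
\item Algorithm~1 takes at most $2C_0(\Phi(x^0,V_0)-\Phi_*)/(\lambda_*\mu)$ steps. For a fixed problem and start, this is $O(1/\mu)$ as $\mu\to0$.
\item If $(x^0,V_0)$ is an approximate KKT pair for some $\mu_0\ge\mu$, it takes $O(m\mu_0/\mu)$ steps, with a constant depending only on the parameters in Step~0.
\end{enumerate}
\end{Thm}
\begin{proof}
1. The bound follows from Proposition~\ref{prop:decrease}. By Assumption~A, $c^{\top}x$ grows at least linearly on the feasible set. Moreover, $\psi\ge\psi_*:=m\mu(1-\log\mu)$. Hence $\Phi_*$ is bounded below uniformly for $\mu\le1$.

2. For an interior pair $(x,V)$, condition \eqref{VI} at $(x^0,V_0)$ yields
\[
c^{\top}(x-x^0)-\mu\log\frac{\det F(x)}{\det F(x^0)}\ge\psi(x,V_0)-\psi(x^0,V_0)\ge\psi_*-\psi(x^0,V_0).
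\]
With the $v_i$ taken at the start, we obtain
\[
\Phi(x^0,V_0)-\Phi_*\le(1+\nu)(\psi(x^0,V_0)-\psi_*)=(1+\nu)\mu\sum_i\omega(v_i^2/\mu-1)=O(m\mu_0).\qedhere
\]
\end{proof}

By part~2, halving the parameter repeatedly and restarting from each output leads from $\mu_0$ to $\mu$ in $O(m\log(2\mu_0/\mu))$ iterations, whatever $T$ is. (A primal short-step method with the better factor $\sqrt m$ is given in \cite{TKC}.) The slowness proved below is therefore due to keeping $\mu$ fixed.

\section{Lower bound on the number of iterations}\label{sec:4}
From now on $m=3$, $X=\diag(Z,X_{33})$ and $V=\diag(U,V_{33})$ with $Z,U\in S^2_{++}$. The algorithm preserves this block structure, and we write $\cH$ also for its restriction to the first block.

The idea for the NT scaling is as follows. When $Z$ and $U$ are both close to $E$, the direction depends essentially only on the ratio of their determinants. Suppose that it increases $\det Z$ when the ratio is small and decreases $\det Z$ when the ratio is large. A step of fixed fraction then overshoots, and the ratio oscillates. Both determinants, and with them the step sizes, shrink until they are of order $\mu$.

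We repeatedly use the following \emph{continuity of minimizers}. If convex quadratic functions converge to one with a unique minimizer on a closed convex set, then their minimizers on that set converge to it. To see this, compare values on a small sphere around the minimizer and use convexity.

\subsection{One step near a singular pair}
Define
\[
p:=\det Z,\quad q:=\det U,\quad t:=\sqrt{p/q},\quad h:=pZ^{-1}\bullet\Delta Z=\adj Z\bullet\Delta Z,\quad h':=pU^{-1}\bullet\Delta U.
\]
For either scaling, \eqref{frame} gives $Z^{-1}\bullet\Delta Z+U^{-1}\bullet\Delta U=\mu Z^{-1}\bullet U^{-1}-2$, that is,
\begin{equation}\label{hh}
h+h'=\mu\,(Z\bullet U)/q-2p.
\end{equation}
The first block of the NT matrix satisfies
\begin{equation}\label{W}
W^{-1}=\frac{U+t^{-1}\adj Z}{\sqrt{Z\bullet U+2\sqrt{pq}}}.
\end{equation}
Indeed, $t^{-1}\adj Z=\sqrt{pq}\,Z^{-1}$, so by invariance it suffices to check this known formula at $Z=U=\diag(v_1,v_2)$, where both sides equal $I$. As $(Z,U)\to(E,E)$, the NT quadratic form $\Delta Z\bullet\cH(\Delta Z)$ therefore tends to
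\begin{equation}\label{limitform}
\Delta Z_{11}^2+2\Delta Z_{12}^2/t+\Delta Z_{22}^2/t^2,
\end{equation}
uniformly for $t$ in compact subsets of $(0,\infty)$.

\begin{Lem}\label{lem:step}
Let $C\ge1$. Suppose that $\|\Delta Z\|$, $\|\Delta U\|$, $|\Delta X_{33}/X_{33}|$ and $|\Delta V_{33}/V_{33}|$ are at most $C$, that $t,|h|,|h'|\in[1/C,C]$, and that $hh'<0$. Put $\bar h:=\max(-h,-h')$. For small $p$, with constants depending only on $C$ and $\sigma$, we have:
\begin{enumerate}
\item $\bar s=(\sigma p/\bar h)(1+O(p))$.
\item Two of the numbers $\bar se_i$ are $\sigma h/\bar h+O(p)$ and $\sigma h'/\bar h+O(p)$, and the others are $O(p)$.
\item The step $\bar s$ multiplies $p$ by $1+\sigma h/\bar h+O(p)$ and $q$ by $1+\sigma h'/\bar h+O(p)$.
\end{enumerate}
\end{Lem}
\begin{proof}
The matrix $pZ^{-1}\Delta Z$ has trace $h$ and determinant $p\det\Delta Z=O(p)$. Its eigenvalues are thus $h+O(p)$ and $O(p)$. Likewise, $pU^{-1}\Delta U$ has trace $h'$ and determinant $pt^2\det\Delta U=O(p)$. Hence $\max_i(-e_i)=(\bar h+O(p))/p$, and all three claims follow.
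\end{proof}

\subsection{The case $\mu=0$}
The oscillation is easiest to see in the SDP
\begin{equation}\label{SDP}
\mbox{Minimize}\quad-x_1-x_2\quad\mbox{subject to}\quad
\begin{pmatrix}1+x_2&x_1&0\\x_1&x_2&0\\0&0&1-x_1-2x_2\end{pmatrix}\in S^3_+.
\end{equation}
Its dual maximizes $-V_{11}-V_{33}$ over $V\in S^3_+$ subject to $2V_{12}-V_{33}=-1$ and $V_{11}+V_{22}-2V_{33}=-1$. Both problems are strictly feasible. The primal feasible set is compact, and the optimal value $-(1+\sqrt{13})/6$ is attained at a single point, where its two boundary curves cross transversally.

For $\mu=0$ and a dual feasible $V$, the NT direction satisfies $F_i\bullet\Delta V=0$ and $\Delta X+W\Delta VW=-X$. By Lemma~\ref{lem:merit}, $\bar s$ is always accepted. Thus Algorithm~1 is the primal-dual affine-scaling algorithm with the NT direction, a common primal and dual step size, and step fraction $\sigma$.

\begin{Thm}\label{thm:affine}
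Let $\sigma\in(0,1)$ and let $\delta>0$ be sufficiently small. Apply this algorithm to \eqref{SDP} from the strictly feasible pair
\[
x^0=\bigl(0,\,4\delta/(1+\sigma)\bigr),\qquad V_0=\diag(1-\delta,\delta,1).
\]
Then the iterates converge. The limiting primal and dual objective values are $O(\delta)$ and $-2+O(\delta)$, so neither limit is optimal.
\end{Thm}
\begin{proof}
Let $V^{\circ}:=\diag(1,0,1)$. By \eqref{limitform}, as $(x,V)\to(0,V^{\circ})$, the objective of \eqref{QP} at $\Delta x=(d_1,d_2)$ tends to
\[
-d_1-d_2+\tfrac12d_2^2+d_1^2/t+d_2^2/(2t^2)+\tfrac12(d_1+2d_2)^2.
\]
Hence the direction stays bounded, and $h$ tends to the second component of the minimizer,
\[
d_2(t)=\frac{2/t-1}{(1+2/t)(5+t^{-2})-4}.
\]
This is positive for $t<2$ and negative for $t>2$. Choose compact intervals $J_0\subset(0,2)$ and $J_1\subset(2,\infty)$ such that $2/\sqrt{1+\sigma}$ is interior to $J_0$ and $\sqrt{(1+\sigma)/(1-\sigma)}\,J_0$ lies in the interior of $J_1$.

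By \eqref{hh}, $h'=-h-2p$. So Lemma~\ref{lem:step} applies in a fixed neighborhood of $(0,V^{\circ})$ whenever $t\in J_0\cup J_1$. Up to errors $O(p)$, a step with $t\in J_0$ multiplies $(p,q)$ by $(1+\sigma,1-\sigma)$, which moves $t$ into $J_1$. The next step multiplies $(p,q)$ by $(1-\sigma,1+\sigma)$. Thus, if $t_r\in J_0$ and $(x^r,V_r)$ is close enough to $(0,V^{\circ})$,
\[
p_{r+2}\le(1-\sigma^2/2)p_r,\qquad t_{r+2}=t_r(1+O(p_r)),
\]
and these two steps have length $O(p_r)$.

Initially, $p_0=O(\delta)$ and $t_0=2/\sqrt{1+\sigma}+O(\delta)$. Summing the geometric series shows, by induction, that $t_{2k}=t_0+O(\delta)\in J_0$ for all $k$ and that the whole path has length $O(\delta)$.
\end{proof}

\subsection{Construction of the SIPLOG}
For $\mu>0$, the centering term disturbs the oscillation once $p$ and $q$ are of order $\mu$. We must keep the oscillation stable for $\Omega(1/\mu)$ steps, and we must reach it from a centered start. The semi-infinite constraint will do both. We choose, in this order, a function $\chi$, a small $\eps>0$, a large integer $K$, and a small $\eta>0$.

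\paragraph{A stable cycle.}
Put $\theta:=1-\sigma^2$. Choose $\bar u\in(\sigma,1)$ and $0<\kappa_1<\kappa_2<1<\kappa_3<\kappa_4$ with
\begin{equation}\label{kappas}
(1+\sigma)\kappa_2<(1+\sigma-\bar u)\kappa_3,\qquad(1-\sigma)\kappa_4<(1+\sigma-\bar u)\kappa_1.
\end{equation}
This is possible because, in the limiting case $\bar u=\sigma$, $\kappa_1=\kappa_2$, $\kappa_3=\kappa_4$, the conditions read $1+\sigma<\kappa_3/\kappa_2<1/(1-\sigma)$. Let $\Lambda:=\min(\log(\kappa_2/\kappa_1),\log(\kappa_4/\kappa_3))$. On the box $\mathcal B:=[\kappa_1,\kappa_4]\times[0,\bar u]$, define
\[
t_+(\kappa,u):=\sqrt{\kappa(1-u)},\qquad t_-(\kappa,u):=\sqrt{\kappa(1+\sigma-u)/(1-\sigma)}.
\]
These will be the two values between which $t$ alternates, and $u$ will measure the centering term. Their ranges $J_+$ and $J_-$ are disjoint compact intervals, by the second inequality in \eqref{kappas}. By the first, there is $t^{\circ}\in J_-$ such that $t_-<t^{\circ}$ for $\kappa\le\kappa_2$ and $t_->t^{\circ}$ for $\kappa\ge\kappa_3$. One cycle will multiply $\kappa$ by approximately
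\[
M(u,a,b):=\frac{(1-u)(a\theta-(1-\sigma)u)}{(a-u)(\theta-u+\sigma u/b)}.
\]

\begin{Lem}\label{lem:profile}
There are $\iota_1>0$ and a smooth function $\chi:(0,\infty)\to[-2,2]$, with compact support and $\chi=1$ on $J_+$, with the following properties. If $(\kappa,u)\in\mathcal B$, $|a-1|\le\iota_1$ and $|b+\chi(t_-(\kappa,u))|\le\iota_1$, then:
\begin{enumerate}
\item The numbers $b$, $a-u$, $\theta-u+\sigma u/b$ and $\theta+\sigma\bar u/b-1$ exceed a positive constant, and $|\log M|<\Lambda/2$.
\item $M\ge1$ if $\kappa\le\kappa_2$, and $M\le1$ if $\kappa\ge\kappa_3$.
\end{enumerate}
\end{Lem}
\begin{proof}
Expanding the numerator and the denominator gives
\begin{equation}\label{M}
M-1=\frac{\sigma u\,\bigl[(1-u)(1-1/b)+(a-1)(\sigma-1/b)\bigr]}{(a-u)(\theta-u+\sigma u/b)}.
\end{equation}
Claim~1 holds at $a=b=1$, since $\sigma<\bar u<1$. Hence it holds for $|a-1|,|b-1|\le\iota_0$ with some $\iota_0>0$. Choose $\chi$ so that, on $J_-$, it is strictly increasing, $\chi(t^{\circ})=-1$, and $|\chi+1|\le\iota_0/2$.

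For $a=1$ and $b=-\chi(t_-)$, the bracket in \eqref{M} is positive where $\kappa\le\kappa_2$ and negative where $\kappa\ge\kappa_3$. These parts of $\mathcal B$ are compact, so the signs persist for a sufficiently small $\iota_1\le\iota_0/2$.
\end{proof}

Fix a compact interval $J\subset(0,\infty)$ containing $J_+\cup J_-$ in its interior, and put $\mathcal K:=J\times[0,1/(1-\sigma)]$. The number
\begin{equation}\label{tprime}
t':=(1+e)\,t_+(\kappa,u)\sqrt{\frac{1+\sigma a/(a-u)}{1-\sigma}}
\end{equation}
equals $t_-(\kappa,u)$ at $a=1$, $e=0$. We can therefore fix $\iota_2\in(0,\iota_1/2]$ such that
\begin{equation}\label{iota}
t'\in J\ \mbox{ and }\ |\chi(t')-\chi(t_-(\kappa,u))|\le\iota_1/2
\qquad\mbox{if }(\kappa,u)\in\mathcal B,\ |a-1|\le\iota_2,\ |e|\le\iota_2.
\end{equation}

\paragraph{A convex function that produces $\chi$.}
Let $\zeta(y):=\chi(y/(1-y))$ for $0<y<1$ and $\zeta(y):=0$ otherwise. This function is smooth and vanishes near $0$. With $L:=\max_{(t,u)\in\mathcal K}(2+u)/t^2$, define on $S^2$
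\[
G_{\pm}(Z):=\tfrac12Z_{11}-\tfrac18+Z_{12}^2-2\eps Z_{12}\pm L\eps^2\bigl(Z_{22}-\eps^2\zeta(Z_{12}/\eps)\bigr),\qquad G:=\max(G_+,G_-).
\]
We require $\eps\le\sigma^2/100$, $L\eps^2\le1$ and $L\eps^2\sup|\zeta''|\le2$. The last condition makes $G_{\pm}$ convex. Let $\mathcal N$ be the open set of $Z\in S^2$ for which all entries of $Z-E/2$ are smaller than $\eps$ in absolute value.

\begin{Lem}\label{lem:limit}
If $\eps$ is sufficiently small, then for every $(t,u)\in\mathcal K$ the minimizer of
\begin{equation}\label{limitQP}
G(Z)+\tfrac12(Z_{11}-1)^2+Z_{12}^2/t+(Z_{22}-\eps^2u)^2/(2t^2)
\end{equation}
lies in $\mathcal N$ and satisfies $|Z_{22}/\eps^2-\chi(t)|\le\iota_2/2$.
\end{Lem}
\begin{proof}
Minimizing in $Z_{11}$ gives $Z_{11}=1/2$. Fix $Z_{12}=\eps y$. At the kink $Z_{22}=\eps^2\zeta(y)$ of $G$, the last term of \eqref{limitQP} has derivative at most $L\eps^2$ in absolute value. So the kink minimizes in $Z_{22}$. Up to a constant and a factor $\eps^2$, what remains is
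\[
\Bigl(1+\frac1t\Bigr)\Bigl(y-\frac t{1+t}\Bigr)^2+\frac{\eps^2(\zeta(y)-u)^2}{2t^2}.
\]
Thus $y\to t/(1+t)$ uniformly on $\mathcal K$ as $\eps\to0$, and $\zeta(t/(1+t))=\chi(t)$.
\end{proof}

One further upper bound on $\eps$, independent of $K$, $\eta$ and $\mu$, is imposed in the proof of Proposition~\ref{prop:NT}.

\paragraph{Constraints that lead from the center to $E$.}
For a positive integer $K$, let
\[
A:=(1-\sigma/2)^{-2K},\quad\delta:=A(1-\sigma)^K,\quad z_{-1}:=A,\quad z_k:=\tfrac12A(1-\sigma/2)^k\ \ (0\le k\le2K).
\]
Then $z_K=\sqrt A/2$, $z_{2K}=1/2$ and $z_k-z_{k+1}\ge\sigma z_k/2$. Since $1-\sigma<(1-\sigma/2)^2$, we have $\delta\to0$ as $K\to\infty$. For $-1\le k<2K$, define
\[
\ell_k(Z):=z_kZ_{11}-\tfrac12z_k^2+A_kZ_{22},\qquad
A_k:=\begin{cases}A&(k<K),\\0&(k\ge K),\end{cases}\qquad
P_k:=\begin{cases}AI&(k=-1),\\\diag(z_k,0)&(0\le k<K),\\\diag(z_k,\delta)&(k\ge K).\end{cases}
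\]
Let $\varphi$ be the maximum of the $\ell_k$ and of the tangent planes of $G_+$ and $G_-$ at all points with $|Z_{12}|\le\eps$.

\begin{Lem}\label{lem:phi}
If $\delta\le\sigma^2/32$, then $\varphi(P_k)=\ell_k(P_k)$ for all $k$, and $\varphi=G$ on $\mathcal N$.
\end{Lem}
\begin{proof}
The maximum of the tangent planes equals $G$ where $|Z_{12}|\le\eps$. Put $D_k:=z_k-1/2\ge\sigma z_k/2\ge\sigma/4$. We have
\begin{align*}
\ell_k(P_k)-\ell_j(P_k)&=\tfrac12(z_j-z_k)^2+(A_k-A_j)(P_k)_{22},\\
\ell_k(P_k)-G(P_k)&=\tfrac12D_k^2+(A_k-L\eps^2)(P_k)_{22}.
\end{align*}
In the first line, the last term is negative only if $j<K\le k$. It then equals $-A\delta$, while $z_j-z_k\ge\sigma\sqrt A/4$. In the second line, the last term is at least $-\delta$. So both lines are nonnegative.

Next, $A_k\le4z_k^2\le16D_k^2/\sigma^2$. For $Z\in\mathcal N$, it follows that
\[
G(Z)-\ell_k(Z)\ge\tfrac12D_k^2-D_k\eps-\eps^2-A_k\eps
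\ge D_k^2\Bigl(\frac12-\frac{4\eps}{\sigma}-\frac{16(\eps^2+\eps)}{\sigma^2}\Bigr)>0.\qedhere
\]
\end{proof}

A tangent plane of $G_{\pm}$ depends only on the entry $Z_{12}$ of its base point. Thus the affine functions defining $\varphi$ form two arcs and a finite set. Joining these by line segments gives a continuous family of affine functions $\ell(\cdot,\tau)$, $\tau\in T:=[0,1]$, whose maximum is still $\varphi$. With $\xi_0:=\varphi(AI)$, our SIPLOG has the variable $x=(Z,\xi)\in S^2\times\R$ and the data
\begin{equation}\label{instance}
c^{\top}x:=(1+\eta A)\xi,\qquad g(x,\tau):=\ell(Z,\tau)-\xi,\qquad F(x):=\diag\bigl(Z,\,A+\eta(\xi-\xi_0)\bigr).
\end{equation}
We start from $x^0:=(AI,\xi_0)$ and $V_0:=AI$. By Lemma~\ref{lem:phi} with $k=-1$,
\[
\xi-\xi_0\ge AI\bullet(Z-AI)\qquad((Z,\xi)\in\Omega).
\]
This is exactly \eqref{VI} at $(x^0,V_0)$, so the start satisfies the KKT conditions for $\mu=A^2$. It also shows that \eqref{P0} has compact level sets. Since $(AI,\xi_0+1)$ is a Slater point, Assumption~A holds for $\eta>0$.

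\subsection{Analysis of the iterates}
For the data \eqref{instance}, subproblem \eqref{QP} becomes
\begin{equation}\label{sub}
\mbox{Minimize}\quad k_1\hat\xi+k_2\hat\xi^2-\mu Z^{-1}\bullet\Delta Z+\tfrac12\Delta Z\bullet\cH(\Delta Z)\quad\mbox{subject to}\quad\varphi(\hat Z)\le\hat\xi,
\end{equation}
where $k_2:=\eta^2V_{33}/(2X_{33})$ and $k_1:=1+\eta A-\mu\eta/X_{33}-2k_2\xi$. Let $r_0:=2K$, and assume $\delta\le\sigma^2/32$.

\begin{Prop}\label{prop:start}
Fix $K$ and either scaling. For $0\le r\le r_0$, the iterate $(x^r,V_r)$ converges as $(\eta,\mu)\to(0,0)$, with
\[
F(x^r)\to\diag\bigl(2z_r,\,A(1-\sigma)^{\min(r,K)},\,A\bigr),\quad
V_r\to\diag\bigl(2z_r,\,A(1-\sigma)^{\max(r-K,0)},\,A(1-\sigma)^r\bigr).
\]
In particular, $Z_{r_0}$ and $U_{r_0}$ tend to $\diag(1,\delta)$.
\end{Prop}
\begin{proof}
Suppose the claim holds for some $r<r_0$, and consider \eqref{sub} at the limit, where $\mu=0$ and $(k_1,k_2)=(1,0)$. On diagonal matrices, $\cH$ multiplies the $i$th entry by $U_{ii}/Z_{ii}$. By Lemma~\ref{lem:phi},
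\[
-\cH(P_r-Z_r)=\diag(z_r,A_r)=\nabla\ell_r\in\partial\varphi(P_r).
\]
So the unique solution has $\hat Z=P_r$. The rates are $-\frac12,-\frac12,-1,0$ in the first block and $0,-1$ in the last entry, whence $\bar s=\sigma$. By continuity of minimizers, the actual direction and $\bar s$ converge to these values. Condition \eqref{accept} holds for small $\mu$, and the claim for $r+1$ follows.
\end{proof}

The last diagonal entry plays no further role. Indeed, suppose that the steps from $r_0$ onward have $|\hat\xi|\le1$ and sizes summing to at most $1/4$. Then $|\xi|\le\max(1,|\xi_{r_0}|)$, and the two rates of the last entry are
\[
\frac{\eta(\hat\xi-\xi)}{X_{33}}\qquad\mbox{and}\qquad\frac{\mu}{X_{33}V_{33}}-1-\frac{\eta(\hat\xi-\xi)}{X_{33}}.
\]
For $(\eta,\mu)$ small depending on $K$, induction shows that these rates lie in $[-2,2]$ and that $X_{33}$ and $V_{33}$ stay within a factor $2$ of their values at $r_0$. Consequently $(k_1,k_2)$ stays as close to $(1,0)$ as we wish. The inductions below verify the two hypotheses, and we use these conclusions without further comment.

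In the next two propositions, the constants in $O(\cdot)$ may depend on $\eps$, but not on $K$, $\eta$, $\mu$ or $r$. We put $\theta':=(1+\theta)/2<1$.

\begin{Prop}\label{prop:NT}
Use the NT scaling. Let $\eps$ be sufficiently small, then $K$ sufficiently large, and then $\eta,\mu>0$ sufficiently small. For $r_0\le r\le r_0+\delta/\mu$, we have $\|Z_r-E\|+\|U_r-E\|=O(\delta)$.
\end{Prop}
\begin{proof}
Define $u:=\mu\,(Z\bullet U)/(\eps^2q)$. Then
\begin{equation}\label{u}
\mu Z^{-1}=\frac{\eps^2u}{t^2\,Z\bullet U}\adj Z,\qquad h'=\eps^2u-h-2p,
\end{equation}
where the second identity is \eqref{hh}.

\emph{The direction.} Consider \eqref{sub} with $\varphi$ replaced by $G$, which does not depend on $K$. By \eqref{W} and \eqref{u}, its coefficients are continuous in $(Z,U,k_1,k_2,t,u)$. At $(Z,U,k_1,k_2)=(E,E,1,0)$ it reduces to \eqref{limitQP}, and there $h=\hat Z_{22}$. We apply Lemma~\ref{lem:limit}, continuity of minimizers and the compactness of $\mathcal K$. They give a neighborhood of $(E,E,1,0)$, independent of $K$, in which for all $(t,u)\in\mathcal K$ the matrices $\Delta Z$ and $\Delta U$ are bounded, $|\hat\xi|\le1$, $\hat Z\in\mathcal N$, and
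\begin{equation}\label{hchi}
|h/\eps^2-\chi(t)|\le\iota_2.
\end{equation}
Since $\varphi=G$ on $\mathcal N$, this solution is a local, hence the global, solution of \eqref{sub}.

\emph{Two steps.} Suppose that $(Z_r,U_r)$ is sufficiently close to $(E,E)$ and that $(\kappa,u)\in\mathcal B$, where $\kappa:=t^2/(1-u)$. Then $t=t_+(\kappa,u)$, so $a:=h/\eps^2$ satisfies $|a-1|\le\iota_2$. By \eqref{u}, $h'=-\eps^2(a-u)-2p<0$. Lemma~\ref{lem:step} shows that $\bar s=O(q)$ and that this step multiplies $p$ and $q$ by
\[
1+\frac{\sigma a}{a-u}+O(q)\qquad\mbox{and}\qquad1-\sigma+O(q).
\]
It changes $Z\bullet U$ by $O(q)$. The new value of $u$ is thus $u'=u(1+O(q))/(1-\sigma)$, and the new value of $t$ is \eqref{tprime} with $e=O(q)$. In particular, $(t',u')\in\mathcal K$.

At the next iterate put $b:=-h/\eps^2$. By \eqref{iota} and \eqref{hchi}, $|b+\chi(t_-(\kappa,u))|\le\iota_1$, so Lemma~\ref{lem:profile} applies. Now $h<0$ and $h'=\eps^2(u'+b)-2p>0$. The second step multiplies $p$ and $q$ by
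\[
1-\sigma+O(q)\qquad\mbox{and}\qquad1+\sigma+\sigma u'/b+O(q).
\]
Combining the two steps, we find that, up to factors $1+O(q_r)$,
\begin{equation}\label{cycle}
q_{r+2}=q_r\Bigl(\theta+\frac{\sigma u_r}b\Bigr),\qquad
u_{r+2}=\frac{u_r}{\theta+\sigma u_r/b},\qquad
\kappa_{r+2}=\kappa_rM(u_r,a,b).
\end{equation}

\emph{The line search.} We check that $\bar s$ is accepted in both steps. Once $q$ is small, Lemma~\ref{lem:step} places all $\bar se_i$ in an interval $[-\sigma,C_1]$, with $C_1$ independent of $\eps$. Also, $\bar h\le3\eps^2$ and $p=t^2\mu\,(Z\bullet U)/(\eps^2u)$ with $(t,u)\in\mathcal K$. Hence $\bar s\ge c_1\mu/\eps^4$, with $c_1>0$ independent of $\eps$. By \eqref{dphi}, $\Delta\Phi\ge\nu/2$. So \eqref{accept} holds if $\eps$ was chosen small enough.

\emph{The induction.} By Proposition~\ref{prop:start}, at $r=r_0$ we have $\kappa\in(\kappa_2,\kappa_3)$, $u<\bar u$, $q\le2\delta$, and $(Z,U)=(E,E)+O(\delta)$. We may assume $\mu\le\delta$. Suppose that the analysis above applies at $r_0,r_0+2,\dots,r$, where $r\le r_0+\delta/\mu$. Since $qu=O(\mu)$, \eqref{cycle} gives $q_{j+2}\le\theta'q_j+O(\mu)$ at these indices, and $q_{j+1}\le q_j$. Therefore
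\[
\sum_{j=r_0}^{r+2}q_j=O(\delta).
\]
The step sizes also sum to $O(\delta)$, so $(Z,U)=(E,E)+O(\delta)$ up to index $r+2$.

It remains to show $(\kappa_{r+2},u_{r+2})\in\mathcal B$. The function $u/(\theta+\sigma u/b)$ increases with $u$. By Lemma~\ref{lem:profile}, its value at $\bar u$ is smaller than $\bar u$ by a fixed margin. Hence $u_{r+2}\le\bar u$ for small $\delta$.

For small $\delta$, the factors $1+O(q_j)$ change $\log\kappa$ by less than $\Lambda/2$ in total. Suppose $\kappa_{r+2}>\kappa_4$, and let $j$ be the last of the indices $r_0,r_0+2,\dots,r$ with $\kappa_j\le\kappa_3$. By Lemma~\ref{lem:profile}, the cycle starting at $j$ has $\log M<\Lambda/2$, and all later cycles have $\log M\le0$. Thus $\log\kappa_{r+2}<\log\kappa_3+\Lambda\le\log\kappa_4$, a contradiction. The case $\kappa_{r+2}<\kappa_1$ is excluded symmetrically.
\end{proof}

\begin{Prop}\label{prop:HKM}
Use the HKM scaling. Let $K$ be sufficiently large, and then $\eta,\mu>0$ sufficiently small. For $r_0\le r\le r_0+\delta^3/\mu$, we have $\|Z_r-E\|+\|U_r-E\|=O(\sqrt\delta)$.
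\end{Prop}
\begin{proof}
Write $Z_{12}=\delta y_1$ and $Z_{22}=\delta y_2$. We look for a solution of \eqref{sub} with $\hat Z_{22}=0$, $\Delta Z_{11}=d_1$ and $\Delta Z_{12}=\delta d_2$. Then
\[
N:=Z^{-1}\Delta Z=Q^{-1}\begin{pmatrix}d_1&\delta d_2\\d_2&-y_2\end{pmatrix},\quad
\mu Z^{-1}=Q^{-1}\diag(\mu,\mu/\delta),\quad\mbox{where }Q:=\begin{pmatrix}Z_{11}&\delta y_1\\y_1&y_2\end{pmatrix},
\]
and $\hat U=\mu Z^{-1}-\frac12(NU+UN^{\top})$. Put $\hat\xi=G(\hat Z)$ and $w:=k_1+2k_2\hat\xi$. For $\hat Z$ close to $E/2$ and $w>0$, optimality means $\hat U\in w\,\partial G(\hat Z)$. As $\zeta$ vanishes near $0$, this reads
\[
\hat U_{11}=w/2,\qquad\hat U_{12}=w(\hat Z_{12}-\eps),\qquad|\hat U_{22}|\le wL\eps^2.
\]
Consider these conditions at the parameter value
\[
(Z_{11},y_1,y_2,U,\delta,\mu/\delta,k_1,k_2)=(1,0,1,E,0,0,1,0).
\]
There $(\hat U_{11},\hat U_{12},\hat U_{22})=(-d_1,-d_2/2,0)$. So $(d_1,d_2)=(-\frac12,2\eps)$, the inequality is strict, and $\det\Delta U=-\eps^2$. The implicit function theorem gives a neighborhood of this parameter value, independent of $K$, in which the solution has the assumed form. In it, $d_1$, $d_2$, $N$ and $\Delta U$ are bounded, $|\hat\xi|\le1$, and $\Gamma:=\sqrt{-\det\Delta U}\in[\eps/2,2\eps]$. By \eqref{hh},
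\begin{equation}\label{detU}
\det(U+s\Delta U)=q+sS-s^2\Gamma^2,\qquad S:=\mu Z^{-1}\bullet\adj U-q(2+{\rm Tr}\,N)=O(q+\mu/\delta).
\end{equation}

Suppose that the iterate is in this neighborhood and $q=O(\delta)$. We distinguish two cases.
\begin{enumerate}
\item[(i)] If $\sqrt q\ge\mu/\delta^2$, then $S/\sqrt q=O(\sqrt\delta)$. The rates of $U$ are $\pm(\Gamma/\sqrt q)(1+O(\sqrt\delta))$, and the other rates are bounded. Hence $\bar s=(\sigma\sqrt q/\Gamma)(1+O(\sqrt\delta))$, and $\sum_i\omega(\bar se_i)$ is bounded. Since $\sqrt q\ge\mu/\delta^2$ and $\Delta\Phi\ge\nu/2$, condition \eqref{accept} holds for small $\delta$. The step multiplies $q$ by $\theta+O(\sqrt\delta)\le\theta'$.
\item[(ii)] If $\sqrt q<\mu/\delta^2$, positivity of \eqref{detU} forces $s_r\le|S|/\Gamma^2+\sqrt q/\Gamma=O(\mu/\delta^2)$. The new value of $q$ is then $O(\mu^2/\delta^4)$.
\end{enumerate}
In both cases,
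\[
\sqrt{q_{r+1}}\le\sqrt{\theta'}\sqrt{q_r}+O(\mu/\delta^2),\qquad s_r=O(\sqrt{q_r}+\mu/\delta^2).
\]
We may assume $\mu\le\delta^3$ and, by Proposition~\ref{prop:start}, $q_{r_0}\le2\delta$. Over the stated range of $r$, it follows that $q_r\le3\delta$ for small $\delta$ and that the step sizes sum to $O(\sqrt\delta)$. Each step moves $(Z_{11},y_1,y_2,U)$ by $O(s_r)$, and this vector starts within $O(\delta)$ of $(1,0,1,E)$. By induction, the iterates remain in the neighborhood and satisfy the claimed bound.
\end{proof}

We can now prove the main theorem.

\begin{Thm}\label{thm:lower}
For every choice of the parameters in Step~0, there are a linear SIPLOG satisfying Assumption~A, with $n=4$, $m=3$ and $T=[0,1]$, an interior pair $(x^0,V_0)$, and constants $c_0,\mu_1>0$ with the following properties.
\begin{enumerate}
\item $F(x^0)=V_0=I$, and $(x^0,V_0)$ satisfies the KKT conditions for $\mu=1$.
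\item For every $\mu\in(0,\mu_1]$ and for both the NT and the HKM scaling, Algorithm~1 started from $(x^0,V_0)$ does not stop at any $r\le c_0/\mu$, and
\[
c^{\top}x^r-f_*\ge c_0\qquad(0\le r\le c_0/\mu).
\]
\end{enumerate}
Consequently, the number of iterations on this problem is $\Theta(1/\mu)$.
\end{Thm}
\begin{proof}
Fix $\eps$, $K$ and $\eta$ in \eqref{instance} so that Propositions~\ref{prop:start}--\ref{prop:HKM} apply for all small $\mu$. For $K$ large and $\eta,\mu$ small, they show that every iterate with $r\le\delta^3/\mu$ has $Z_{11}\ge0.9$, $|Z_{12}|\le0.1$ and $Z\bullet U\ge3/4$. By \eqref{dphi}, the stopping test fails at these iterates. The tangent plane of $G_+$ at $Z_{12}=0$ gives
\[
\xi\ge\varphi(Z)\ge\tfrac12Z_{11}-\tfrac18-2\eps Z_{12}\ge\tfrac14.
\]
On the other hand, $\varphi(E/2)=1/8$, so $(E/2,1/8)$ is feasible for \eqref{P0} when $\eta$ is small. Hence $c^{\top}x^r-f_*\ge1/8$.

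Replacing $(F,V,c,\mu)$ by $(F/A,V/A,c/A^2,\mu/A^2)$ leaves the points $x^r$ unchanged and gives the normalization in part~1. The matching upper bound is Theorem~\ref{thm:upper}.
\end{proof}

The solution of \eqref{P} has $c^{\top}x-f_*\le3\mu$. Part~2 therefore gives the same lower bound for any stopping rule that requires a nearly optimal point.

\section{Conclusion}\label{sec:5}
We have shown that the worst-case number of iterations of the interior point SQP-type method on a fixed linear SIPLOG is $\Theta(1/\mu)$, for the NT scaling as well as for the HKM scaling. Neither a small matrix size nor a start on the path of KKT points prevents this, whereas halving $\mu$ repeatedly reduces the count to $O(m\log(1/\mu))$. At $\mu=0$, the underlying oscillation makes NT affine scaling fail on an ordinary SDP.

The lower bounds concern a common primal and dual step size, as in \cite{OF}, and we have not tried to make their constants explicit. They do not cover the initialization $V_0=\mu I$ used in the experiments of \cite{OF}. The exact order for that start remains to be determined.

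\end{document}
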